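\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Identifying Latent Causal Dynamics by Expanding a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about time series is whether latent causal processes can be recovered from their nonlinear mixtures. Yao, Chen and Zhang (2022) proved that they can, up to permutation and component-wise transformations, when the transition density varies sufficiently with the past. In this work, we give a simpler proof. Their condition supplies a linear combination of log-likelihood ratios that agrees, to second order, with the square of one latent coordinate. Conditional independence makes this function additive in the estimated coordinates, and the square of a linear form is additive only if the form has at most one term. The proof uses no Jacobian determinant, no cross derivative in the estimated coordinates, and no second derivative of the mixing. A short variant covers mixing that is merely continuous, and an example shows that continuity cannot be dropped. The same argument applies under changing dynamics.
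\end{abstract}

\section{Introduction}

Independent latent variables cannot in general be recovered from a nonlinear mixture \citep{hp99}, but temporal dependence can make recovery possible. The main theorem of \citet[Theorem~1]{lily} establishes this for nonparametric latent processes with time-delayed causal relations. If $2n$ derivatives of the log transition density are linearly independent, then every invertible encoder with conditionally independent outputs returns the true variables, up to order and scalar transformations.

The proofs that we know follow the calculation of \citet{hst19}. They write the log-density in the estimated coordinates and expand its cross derivatives by the second-order chain rule. This produces the terms of interest, which are products of Jacobian entries, together with higher derivatives of the unknown change of coordinates. The remaining work separates the former from the latter.

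In this work, we use the linear independence condition first, so that the unwanted terms never arise. It yields one test function $F(\z)=z_k^2+o(|\z|^2)$ that is additive in the estimated coordinates. If $H$ is the Jacobian of the change of coordinates, additivity reads
\[
(H_{ki}+H_{kj})^2=H_{ki}^2+H_{kj}^2\qquad(i\ne j).
\]
Thus row $k$ of $H$ has a single nonzero entry, which is what has to be shown.

\begin{table}[h]
\centering
\caption{What each proof uses about the map $\h$ from estimated to true latent variables. $^\dagger$ marks this paper.}
\label{tab:prior}
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Proof} & \textbf{Derivatives of $\h$} & \textbf{Jacobian determinant} & \textbf{Second-order chain rule}\\
\midrule
\citet{lily} & 3 & differentiated twice & yes\\
\citet{hst19} & at least 2 & cancelled & yes\\
Theorem~\ref{th:fixed}$^\dagger$ & 1 & absent & no\\
Theorem~\ref{th:cont}$^\dagger$ & 0 & absent & no\\
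\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:prior} compares the ingredients. We make three contributions:
\begin{enumerate}\itemsep0em
\item We prove the theorem from the product rule for independent events, linear algebra, and Taylor's formula in one variable. The whole proof is Appendix~\ref{ap:fixed}, and it cites no lemma.
\item We remove the smoothness of the mixing, which the original statement omits but its proof uses. Continuity is enough, and invertibility alone is not.
\item We obtain the results for changing dynamics and observation changes by altering one line of the proof.
\end{enumerate}

\section{Related Work}

\subsection{Nonlinear ICA for Time Series}
\citet{hst19} proved identifiability of nonlinear independent component analysis (ICA) with an auxiliary variable, which may be the past of the series. Their work is the closest to ours. We take from it the comparison with a reference value of that variable, and the spanning property in Step~2 of our proof is their Assumption of Variability. \citet{gresele19} adapted their calculation to multiple views, and \citet{lily,tdrl} used it for causally related processes. \citet{trace} build on the latter results. \citet{st22} gave two further proofs through density ratios, under conditions on the dimension of the auxiliary variable. \citet{lf22} approximated cross derivatives by finite differences to obtain finite-sample bounds for smooth mixing.

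\subsection{Combinations of Log-Likelihood Ratios}
\citet{ivae} isolated the sufficient statistics of an exponential family by taking linear combinations of log-likelihood ratios. For Gaussian families these statistics are $z_k$ and $z_k^2$, from which \citet{gin} deduced component-wise recovery. \citet{montagna} used the fact that second derivatives of the mixing drop out of the Hessian at a critical point, and so identified the Jacobian at the mean of Gaussian sources. \citet{duffy} studied stationary points of weighted sums of log-density ratios to obtain coordinate-wise affine identification. Our observation is that the nonparametric condition of \citet{lily} provides, at \emph{every} point, a combination that is critical there and looks like a single square.

\section{Problem Formulation}

\subsection{Latent Processes and Their Mixtures}
The latent vector $\z_t$ takes values in a product $\cZ\subseteq\R^n$ of open intervals, for example $\R^n$. We observe $\x_t=\g(\z_t)$ with $\g$ invertible. Given $\z_{t-1}=\w$, the components of $\z_t$ are independent, and their joint law $P_\w$ has the density
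\begin{equation}\label{eq:model}
p(\z\mid\w)=\exp\sum_{k=1}^n\eta_k(z_k,\w),\qquad \z,\w\in\cZ .
\end{equation}
Each $\eta_k$ is twice differentiable in $z_k$, and primes denote these derivatives. As in \citet{lily}, we assume that the vectors of partial derivatives
\begin{equation}\label{eq:v}
\bv_k\triangleq\nabla_\w\,\eta_k'(z_k,\w),\qquad
\mathring{\bv}_k\triangleq\nabla_\w\,\eta_k''(z_k,\w)
\end{equation}
exist.

\subsection{Identifiability of the Latent Variables}
An invertible encoder produces $\hat\z_t=\hat\g(\x_t)$, with range $\cY\subseteq\R^n$. We write $\y$ for a value of $\hat\z_t$, and set
\[
\h\triangleq(\hat\g\circ\g)^{-1}:\cY\to\cZ,\qquad Q_\w(N)\triangleq P_\w(\h(N)).
\]
Thus $\z_t=\h(\hat\z_t)$, and $Q_\w$ is the law of $\hat\z_t$ given $\z_{t-1}=\w$.

\begin{remark}
Since $\h$ is a bijection, conditioning on $\hat\z_{t-1}$ is the same as conditioning on $\z_{t-1}$. Independence of the components of $\hat\z_t$ given $\hat\z_{t-1}$ therefore means that every $Q_\w$ is a product measure.\footnote{Lebesgue-almost every $\w$ is enough. Use only such values in the proofs. The function in Eq.~\ref{eq:const} is then constant almost everywhere. It is continuous in each variable separately, so Fubini's theorem, applied one variable at a time, shows that it is constant.}
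\end{remark}

\begin{definition}[Component-wise Recovery]\label{def}
We say that $\hat\z_t$ recovers $\z_t$ component-wise if there are a permutation $\pi$ and invertible scalar transformations $T_1,\dots,T_n$ such that $\hat z_{\pi(k),t}=T_k(z_{k,t})$ for all $k$ and all values of $\z_t$.
\end{definition}

\section{Theory}

We state \textbf{(1)} the theorem for fixed dynamics, \textbf{(2)} its extension to continuous mixing, and \textbf{(3)} its extension to changing dynamics. Appendix~\ref{ap:theory} contains the proofs.

\subsection{Identifiability under Fixed Causal Dynamics}

\begin{theorem}[Fixed Dynamics; \citealp{lily}]\label{th:fixed}
Let $\h$ be a $C^1$ diffeomorphism between open sets. Assume that
\begin{itemize}\itemsep0em
\item[(i)] the components of $\hat\z_t$ are mutually independent given $\hat\z_{t-1}$;
\item[(ii)] for each $\z\in\cZ$, the $2n$ vector functions $\bv_1,\mathring\bv_1,\dots,\bv_n,\mathring\bv_n$ of $\w$ are linearly independent.
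\end{itemize}
Then $\hat\z_t$ recovers $\z_t$ component-wise.
\end{theorem}

Conditions (i) and (ii) and the conclusion are those of the original. The original calls $\g$ and $\hat\g$ only invertible, but its proof differentiates $\log|\det D\h|$ twice. Theorem~\ref{th:fixed} therefore covers every case that this proof covers.

\subsection{Further Benefits for Nonsmooth Mixing}

The synthetic experiments of \citet{lily} mix the latent variables with LeakyReLU networks, which are not $C^1$. Our argument differentiates $\h$ only in its last step, and even this can be avoided.

\begin{theorem}[Identifiability under Continuous Mixing]\label{th:cont}
Theorem~\ref{th:fixed} holds when $\h$ is only a homeomorphism between open sets.
\end{theorem}

By Brouwer's invariance of domain, a continuous injection from an open subset of $\R^n$ into $\R^n$ is a homeomorphism onto an open set. So it suffices that $\hat\g\circ\g$ be continuous. Some such assumption has to be read into the original statement, as the next result shows.

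\begin{proposition}[Unidentifiability without Continuity]\label{pr}
There are a smooth positive transition density on $\R^2$ and a Borel bijection $\h$ for which (i) and (ii) hold but $\hat\z_t$ does not recover $\z_t$ component-wise.
\end{proposition}

\subsection{Identifiability under Changing Causal Influences}

Now let $\eta_k$ also depend on a context $u\in\{u_1,\dots,u_m\}$, while $\g$ and $\hat\g$ stay fixed. Write $\Delta_r f\triangleq f(u_r)-f(u_{r-1})$, and let
\begin{align*}
\bs_k&\triangleq\big(\bv_k(u_1),\dots,\bv_k(u_m),\ \Delta_2\eta_k',\dots,\Delta_m\eta_k'\big),\\
\mathring\bs_k&\triangleq\big(\mathring\bv_k(u_1),\dots,\mathring\bv_k(u_m),\ \Delta_2\eta_k'',\dots,\Delta_m\eta_k''\big).
\end{align*}

\begin{theorem}[Changing Dynamics and Observation Changes]\label{th:change}
Let $\h$ be a homeomorphism between open sets, and let (i) hold in every context. If for each $\z\in\cZ$ the $2n$ vector functions $\bs_1,\mathring\bs_1,\dots,\bs_n,\mathring\bs_n$ of $\w$ are linearly independent, then $\hat\z_t$ recovers $\z_t$ component-wise.
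\end{theorem}

This gives Theorem~2 of \citet{lily}, and their Theorem~3 is the case in which $\eta_k$ does not depend on $\w$. Their displayed definition exchanges $\Delta_r\eta_k'$ and $\Delta_r\eta_k''$. That is a misprint: their proof uses the pairing above, and the other pairing does not suffice (Appendix~\ref{ap:change}).

\section{Conclusion}

Identifiability of latent causal dynamics follows from two facts: log-likelihood ratios are additive in any coordinates that are conditionally independent, and sufficient variability lets them imitate the square of each true coordinate. This gives a proof without the second-order calculus of the mixing, and it leads to a theorem for continuous mixing. We have not weakened the variability condition, and we still require positive transition densities and the absence of instantaneous causal relations.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
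\begin{center}\Large Supplement to ``Identifying Latent Causal Dynamics by Expanding a Square''\end{center}

\section{Identifiability Theory}\label{ap:theory}

\subsection{Proof for Theorem~\ref{th:fixed}}\label{ap:fixed}

\begin{proof}
Fix any point of $\cY$, and translate the coordinates $\y$ and $\z$ so that this point is $\bo$ and $\h(\bo)=\bo$. Fix a reference past $\w_0$, and let
\[
\ell_\w(\z)\triangleq\log\frac{p(\z\mid\w)}{p(\z\mid\w_0)},\qquad
V\triangleq\operatorname{span}_\w\{\ell_\w-\ell_\w(\bo)\}.
\]
By Eq.~\ref{eq:model}, each $F\in V$ has the form $\sum_kF_k(z_k)$, with $F_k$ twice differentiable and $F_k(0)=0$.

\medskip\noindent
\textbf{Step 1: Every $F\in V$ is additive in the estimated coordinates.}
Let $C\subseteq\cY$ be an open cube centered at $\bo$. Let $\ba\in C$ lie on the $i$th axis, and let $\bb\in C$ have $b_i=0$. Write $N_\y$ for the open cube of small side $\delta$ centered at $\y$. Since $Q_\w$ is a product measure,
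\[
Q_\w(N_{\ba+\bb})\,Q_\w(N_\bo)=Q_\w(N_\ba)\,Q_\w(N_\bb).
\]
Divide by the same identity for $\w_0$. The ratio $Q_\w(N_\y)/Q_{\w_0}(N_\y)$ is the $P_{\w_0}$-average of $e^{\ell_\w}$ over the open set $\h(N_\y)$, so by continuity it tends to $e^{\ell_\w(\h(\y))}$ as $\delta\to0$. Taking logarithms and then linear combinations gives
\begin{equation}\label{eq:add}
F(\h(\ba+\bb))=F(\h(\ba))+F(\h(\bb))\qquad\text{for all }F\in V.
\end{equation}

\noindent
\textbf{Step 2: $V$ contains each square, to second order.}
The linear map $F\mapsto(F_k'(0),F_k''(0))_{k=1}^n$ takes $V$ onto $\R^{2n}$. Otherwise some nonzero vector $(\alpha_k,\beta_k)_{k=1}^n$ would be orthogonal to its range, which says that
\begin{equation}\label{eq:const}
\w\mapsto\sum_k\big(\alpha_k\,\eta_k'(0,\w)+\beta_k\,\eta_k''(0,\w)\big)
\end{equation}
is constant. Its gradient $\sum_k(\alpha_k\bv_k+\beta_k\mathring\bv_k)$ would then vanish identically, contradicting (ii). So for each $k$ we can choose $F\in V$ with $F_k''(0)=2$ and the other $2n-1$ derivatives zero. Taylor's formula for each summand gives
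\begin{equation}\label{eq:square}
F(\z)=z_k^2+o(|\z|^2).
\end{equation}

\noindent
\textbf{Step 3: Expand the square.}
Let $H=D\h(\bo)$. By Eq.~\ref{eq:square}, $F(\h(\varepsilon\y))/\varepsilon^2\to(H\y)_k^2$ as $\varepsilon\to0$, for each $\y\in\R^n$. Hence Eq.~\ref{eq:add}, with $\ba=\varepsilon\e_i$ and $\bb=\varepsilon\e_j$ for distinct standard basis vectors, yields
\[
(H_{ki}+H_{kj})^2=H_{ki}^2+H_{kj}^2,\qquad\text{that is,}\qquad H_{ki}H_{kj}=0 .
\]
Each row of the invertible matrix $H$ thus has one nonzero entry, so $H$ and $H^{-1}$ are scaled permutation matrices.

The point was arbitrary, so the Jacobian of $\h^{-1}$ is a scaled permutation matrix throughout $\cZ$. The permutation is locally constant by continuity, and hence constant. As $\cZ$ is a product of intervals, each component of $\h^{-1}$ is a function of its own single coordinate. That function has nonzero derivative and is therefore invertible.
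\end{proof}

\subsection{Proof for Theorem~\ref{th:cont} and Proposition~\ref{pr}}\label{ap:cont}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
Steps 1 and 2 used only that $\h$ is a homeomorphism between open sets. We replace Step~3.

Let $f$ be twice differentiable near $0$, with $f(0)=0$. As $(q,r,s)\to(0,0,0)$,
\begin{equation}\label{eq:four}
f(q)-f(r)-f(s)=(q-r-s)\big(f'(0)+o(1)\big)+rs\,\big(f''(0)+o(1)\big).
\end{equation}
Indeed, $f(q)-f(r+s)$ gives the first term, by the mean value theorem. For the second, assume by symmetry that $|r|\le|s|$. The mean value theorem for $x\mapsto f(s+x)-f(x)$ gives $\xi$ with $|\xi|\le|r|$ and
\[
f(r+s)-f(r)-f(s)=r\big(f'(s+\xi)-f'(\xi)\big)=r\big(sf''(0)+o(|s|)\big),
\]
where we used $f'(x)=f'(0)+f''(0)x+o(|x|)$.

Take $\ba,\bb$ as in Step~1, and put $q_k=h_k(\ba+\bb)$, $r_k=h_k(\ba)$ and $s_k=h_k(\bb)$. These tend to $0$ as $\ba,\bb\to\bo$. Applying Eq.~\ref{eq:four} to each $F_k$ turns Eq.~\ref{eq:add} into
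\begin{equation}\label{eq:finite}
\sum_k\Big[(q_k-r_k-s_k)\big(F_k'(0)+o(1)\big)+r_ks_k\big(F_k''(0)+o(1)\big)\Big]=0 .
\end{equation}
By Step~2, there are $2n$ functions in $V$ whose vectors $(F_k'(0),F_k''(0))_k$ are the standard basis of $\R^{2n}$. For these, Eq.~\ref{eq:finite} says that a matrix $I+o(1)$ annihilates the vector $(q_k-r_k-s_k,\ r_ks_k)_k$. Shrink $C$ so that this matrix is invertible for all $i,\ba,\bb$. Then
\begin{equation}\label{eq:exact}
h_k(\ba+\bb)=h_k(\ba)+h_k(\bb),\qquad h_k(\ba)\,h_k(\bb)=0 .
\end{equation}

Iterating the first identity gives $h_k(\y)=\sum_ih_k(y_i\e_i)$ on $C$. Since $\h(C)$ is open, $h_k$ is not identically zero on $C$. So $h_k(\ba)\ne0$ for some $\ba$ on some axis $i=\pi(k)$. The second identity now forces $h_k(\bb)=0$ whenever $b_i=0$, so on $C$ the function $h_k$ depends only on $y_{\pi(k)}$. Because $\h$ is injective, $\pi$ is a permutation and these scalar functions are injective.

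Thus $\h^{-1}$ has the form $y_{\pi(k)}=T_k(z_k)$, with each $T_k$ injective, near every point of $\cZ$. Two such descriptions have the same $\pi$ wherever they overlap, so one $\pi$ serves on the connected set $\cZ$. Then $y_{\pi(k)}$ is locally constant, and hence constant, on each convex slice $\{\z\in\cZ:z_k=c\}$. It is therefore a function of $z_k$ alone on all of $\cZ$, and this function is injective because $\h^{-1}$ is.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr}]
We use a measure-preserving map, the standard source of unidentifiability \citep{hp99}. Let $\rho$ be a smooth, positive, integrable function on $\R$ that is constant on $[0,4\pi]$. With $A$ the log-normalizer, let
\[
\eta_k(z_k,\w)=\log\rho(z_k)+w_k\cos z_k+w_k^2\sin z_k-A(w_k),\qquad k=1,2 .
\]
Then
\[
\bv_k=(-\sin z_k+2w_k\cos z_k)\,\e_k,\qquad \mathring\bv_k=(-\cos z_k-2w_k\sin z_k)\,\e_k .
\]
For fixed $z_k$, this pair is obtained from the pair of functions $\e_k,\ 2w_k\e_k$ by a matrix of determinant $1$. Hence (ii) holds.

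Let $\g$ be the identity. Let $\hat\g=\h$ exchange the squares $[0,2\pi)^2$ and $[2\pi,4\pi)\times[0,2\pi)$ by translation, and fix every other point. This map preserves Lebesgue measure and each density $p(\cdot\mid\w)$. So $Q_\w=P_\w$, and (i) holds. But for $z_1\in[0,2\pi)$, the first component of $\hat\g(\z)$ equals $z_1+2\pi$ if $z_2\in[0,2\pi)$ and $z_1$ otherwise. It depends on both coordinates.
\end{proof}

\subsection{Proof for Theorem~\ref{th:change}}\label{ap:change}

\begin{proof}
Index the laws and likelihood ratios by pairs $(\w,u)$, with reference $(\w_0,u_1)$. Condition (ii) was used only to rule out that the sum in Eq.~\ref{eq:const} is constant. If that sum is constant in $(\w,u)$, then its gradients in $\w$ and its differences in $u$ all vanish. This says that $\sum_k(\alpha_k\bs_k+\beta_k\mathring\bs_k)\equiv\bo$, which is excluded. The rest of the proof of Theorem~\ref{th:cont} is unchanged.
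\end{proof}

To see that the pairing matters, let $n\ge2$, $m=n+1$ and $\z_t=\frac12\z_{t-1}+\boldsymbol\mu(u)+\boldsymbol\epsilon_t$, with standard Gaussian noise and $\Delta_r\boldsymbol\mu=\e_{r-1}$. With $\Delta_r\eta_k'$ and $\Delta_r\eta_k''$ exchanged, the $2n$ vectors are $(\frac12\e_k,\dots,\frac12\e_k,\bo)$ and $(\bo,\dots,\bo,\e_k)$. They are linearly independent, yet every rotation of $\z_t$ has conditionally independent components.

\subsection{Comparisons with Existing Proofs}

\paragraph{Yao, Chen and Zhang.}
Their proof converts conditional independence into vanishing cross derivatives, transforms the density, and applies the chain rule twice to reach
\begin{equation}\label{eq:old}
\sum_k\big(\eta_k''\,\partial_ih_k\,\partial_jh_k+\eta_k'\,\partial_i\partial_jh_k\big)+\partial_i\partial_j\log|\det D\h|=0 .
\end{equation}
A third differentiation, in $\w$, removes the last term. Condition (ii) then separates the products $\partial_ih_k\,\partial_jh_k$ from the second derivatives of $\h$. Appendix~\ref{ap:fixed} never forms Eq.~\ref{eq:old}, or even a density for $\hat\z_t$.

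\paragraph{Hyv\"arinen, Sasaki and Turner.}
Their argument, with the past as the auxiliary variable, is the simplest earlier route that we know. Subtracting a reference value replaces the third differentiation, and doing so at the start disposes of the determinant. Even in this form, one must derive the sum in Eq.~\ref{eq:old} and treat the second derivatives of $\h$ as unknowns in a linear system. Our Step~2 is the dual of their linear algebra. Because it comes before any calculus on $\h$, a single test function and the first-order approximation of $\h$ finish the argument, which is why $C^1$ suffices. Only the extension to continuous mixing returns to a system of $2n$ equations, namely Eq.~\ref{eq:finite}, a finite-difference counterpart of theirs.

\paragraph{Gaussian models.}
In the setting of \citet{gin}, the square $z_k^2$ is an exact combination of log-likelihood ratios, up to a constant. In that of \citet{montagna}, the model provides one critical point, where two Hessians are diagonalized simultaneously. Eq.~\ref{eq:square} shows that an approximate square is available at every point without a parametric model. Since its Hessian has rank one, no diagonalization is needed.

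\end{document}
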